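# Long delays reduce front diffusion by a 3/2 power law in the effective equations of layered neural fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear theory predicts that a total delay $L$ around a loop of neural field layers divides the diffusion coefficient $D$ of a pattern by a factor of order $L^2$. We show that traveling fronts cannot achieve this gain in the nonlinear effective equations for their positions. These equations come from a formal weak coupling reduction, and our analysis of them is rigorous. We consider a directed ring of layers, such as a reciprocally coupled pair, with independent noises of equal, fixed strength. For bounded, monotone, restoring interactions with bounded continuous derivatives, we prove $D\le CL^{-3/2}$ for large $L$. If an explicit third moment is nonzero, we also prove $D\ge cL^{-3/2}$, and the loop forgets the shape of its history in a time of order $L^{5/2}$. For even, unimodal, excitatory interlaminar weights, this moment is nonzero whenever the locked fronts travel. The exponents are those of the Kardar–Parisi–Zhang class, and the proofs use neither integrability nor convexity.

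*Keywords:* neural field equations, stochastic delay equations, effective diffusion, traveling fronts, KPZ scaling

## 1. Introduction

Noise makes the position of a pattern in a translation-invariant neural field wander [2], and coupling between layers reduces this wandering [3]. Kilpatrick [1] showed that delays in the coupling reduce it further, because each layer is pulled toward an earlier position of the others. For bumps in two layers with coupling strength $M$ and delay $\tau$, his perturbation theory gives a diffusion coefficient proportional to $(1+M(1+\tau))^{-2}$. He left open whether delays also make traveling waves more reliable. Later work derived nonlinear equations for the positions of patterns in weakly coupled layers without delay [4], and found families of traveling bumps in delay-coupled layers [5].

We determine how far the gain extends to fronts, at the level of the effective equations. Delays do reduce the diffusion of a traveling front, but at fixed noise strength the exponent is $3/2$ rather than $2$. The linear theory therefore overestimates the benefit of a long delay by an unbounded factor.

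The exponent has a known origin. A system with a long delay resembles a spatially extended system on a circle [6]. Kardar–Parisi–Zhang (KPZ) scaling has been found in this way, by heuristic arguments and simulations, for delay equations with multiplicative noise and for Lyapunov vectors [7,8]. The time scale $L^{5/2}$ is predicted in [7]. On a circle of length $L$, a height diffusion constant of order $L^{-1/2}$ has been obtained from exact formulas for the exclusion process [9] and the KPZ equation [10]. If each time step is one circuit of the delay loop, this corresponds to $L^{-3/2}$.

The closest rigorous work on non-integrable models that we know of is by Landon, Noack and Sosoe [11]; see [12] for related lattice models. They prove KPZ variance bounds for open chains of diffusions with our type of coupling, under a condition that makes the drift convex. The drift that arises for fronts is a bounded sigmoid, so it is never convex, and our chain is closed by the delay. We replace convexity by two arguments. Integration by parts along a backward random walk gives the upper bound. For the lower bound, a maximum principle shows that the loop must forget its history, and a correlation inequality shows that forgetting forces diffusion.

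Section 2 introduces the model and states the results. Section 3 describes perturbations and the stationary state. Sections 4 and 5 prove the upper and lower bounds.

## 2. Fronts in layered neural fields with delays and noise

### 2.1. Effective equations for the front positions

Consider $N\ge1$ layers on the line, with layer $j$ receiving delayed input from layer $j-1$ (mod $N$):

$$
du_j=\Big[-u_j+w*H(u_j-\theta)+\varepsilon^2 w_c*H\big(u_{j-1}(\cdot,t-\varepsilon^{-2}\tau_j)-\theta\big)\Big]dt+\varepsilon\,dW_j .
$$

The case $N=2$ is the dual layer architecture of [1]. Here $H$ is the Heaviside function, and $w$ is even and positive with unit mass. The noises are independent, with spatial covariance $\mathcal C(x-y)$. We take $\theta=\frac12+\varepsilon^2\vartheta$, so that at $\varepsilon=0$ each layer has the standing front $U(x)=\int_x^\infty w$.

Substitute $u_j\approx U(x-\Delta_j)$ and project onto the adjoint null vector, which is a point mass at the interface. As in [4], we do not linearize in the differences of positions. On the slow time scale $\varepsilon^2t$ this gives

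$$
d\Delta_j(t)=g_j\big(\Delta_j(t)-\Delta_{j-1}(t-\tau_j)\big)\,dt+\sigma\,dB_j(t), \tag{1}
$$

with independent standard Brownian motions $B_j$, $\sigma=\sqrt{\mathcal C(0)}/w(0)$, and

$$
g_j(y)=\frac1{w(0)}\Big(\int_y^\infty w_c(x)\,dx-\vartheta\Big). \tag{2}
$$

This reduction is formal. All our theorems concern (1), with $\sigma>0$, $\tau_j\ge0$, and the following assumption.

**(A)** Each $g_j$ is bounded, nonincreasing and $C^1$ with bounded derivative, and $g_j(-\infty)>0>g_j(+\infty)$.

Let $L=\sum_j\tau_j$. Define the probability densities

$$
p_j(y)\propto\exp\Big(\sigma^{-2}\int_0^y g_j\Big),
$$

which have exponentially decaying tails. Let $m_j$ be the mean of $p_j$, and put

$$
\kappa=\sum_{j=1}^N\int (y-m_j)^3p_j(y)\,dy .
$$

### 2.2. Reduction to a single delay

Set $X_j(t)=\sigma^{-1}\Delta_j(t+\tau_1+\dots+\tau_j)$, and rescale $g_j$, $p_j$ and $\kappa$ accordingly. Then (1) becomes the case $\delta=0$ of

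$$
dX_j=g_j(Y_j)\,dt+dB_j,\qquad Y_j=X_j-X_{j-1},\qquad X_0(t)=X_N(t-L)+\delta . \tag{3}
$$

The *offset* $\delta$ is an auxiliary parameter. The *state* at time $t$ is

$$
\mathsf X_t=\big(X_1(t),\dots,X_{N-1}(t),\,X_N|_{[t-L,t]}\big).
$$

A deterministic history for (1) gives a square integrable $\mathsf X_0$ that is independent of the time-shifted noises in (3).

For a state $h$, write $|h|$ for its supremum norm and $\operatorname{osc}h=\max h-\min h$. Its *shape* is $h$ modulo additive constants. Lemma 2 below gives an explicit stationary law for the shape.

Let $X,X'$ solve (3) with $\delta=0$, the same noise, and independent initial shapes drawn from that law. The *forgetting time* is

$$
T_\eta=\inf\big\{T\ge0:\ \mathbb P\big(\operatorname{osc}(\mathsf X_T-\mathsf X'_T)>\eta\sqrt L\big)\le\eta\big\}.
$$

### 2.3. Main results

Positive constants $c,C,L_0$ depend only on $N$, $\sigma$ and the $g_j$, and may change from line to line.

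**Theorem 1.** *Assume (A) and $L\ge L_0$. For every continuous deterministic history in (1), the limits*

$$
v=\lim_{t\to\infty}\frac{\mathbb E\Delta_j(t)}t,\qquad D=\lim_{t\to\infty}\frac{\operatorname{Var}\Delta_j(t)}t
$$

*exist and depend on neither $j$ nor the history. Moreover, $D\le CL^{-3/2}$. If $\kappa\ne0$, then*

$$
cL^{-3/2}\le D\le CL^{-3/2}.
$$

**Theorem 2.** *Assume (A) and $\kappa\neq0$. For each sufficiently small $\eta>0$ there is $C_\eta$ such that $cL^{5/2}\le T_\eta\le C_\eta L^{5/2}$ for all sufficiently large $L$.*

**Corollary.** *Let $g_j$ be given by (2), with $w_c\ge0$ continuous, integrable, even and nonincreasing on $[0,\infty)$. Suppose that $0<\vartheta<\int w_c$ and $\vartheta\ne\frac12\int w_c$. Then $|v|\asymp L^{-1}$ and $D\asymp L^{-3/2}$ in (1) as $L\to\infty$.*

The range $0<\vartheta<\int w_c$ is where each front locks to its delayed input. The excluded midpoint gives standing fronts.

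For comparison, take the linear interaction $g_j(y)=-k(y-y_0)$ with $k>0$. Then $\sum_j[\Delta_j(t)+k\int_{t-\tau_j}^t\Delta_{j-1}]$ is a Brownian motion with drift, which leads to $D=N\sigma^2/(N+kL)^2$. This is the inverse square law of [1].

## 3. Impact of delays on perturbations and the stationary state

Until Section 5.4 we work with (3), with $L\ge L_0$.

### 3.1. Evolution of perturbations

Let $X,X'$ be solutions with the same noise and offsets $\delta,\delta'$. Their difference $\xi=X-X'$ satisfies

$$
\dot\xi_j=r_j(t)(\xi_{j-1}-\xi_j),\qquad \xi_0(t)=\xi_N(t-L)+\delta-\delta'. \tag{4}
$$

Here $r_j$ is the average of $-g_j'$ between $Y_j$ and $Y_j'$, so it is continuous, bounded and nonnegative. Derivatives with respect to the initial state satisfy (4) with $r_j=-g_j'(Y_j)$ and $\delta=\delta'$.

Given these rates, define a *backward walk* on points $(j,t)$. It moves backward in time at unit speed and jumps to $(j-1,t)$ at rate $r_j(t)$, where $(0,t)$ means $(N,t-L)$. This is a delayed version of the pseudo-Gibbs measure of [11].

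If $\delta=\delta'$, then (4) says that $\xi$ is a martingale along the walk. For $0\le t_0\le t$, therefore, $\xi_j(t)$ is the expected value of $\xi$ at the first point of the walk with time at most $t_0$. This proves the following comparison principle.

**Lemma 1.** *For equal offsets and the same noise, $\max(\mathsf X_t-\mathsf X_t')$ is nonincreasing in $t$, and $\min(\mathsf X_t-\mathsf X_t')$ is nondecreasing.*

### 3.2. Stationary shapes

Put $S=\sum_jY_j$. The shape at time $t$ is described by $y=(Y_1,\dots,Y_N)$ and the function $b$ defined by

$$
X_N(t-L+s)-X_N(t-L)=b(s)+\frac sL(\delta+S),\qquad 0\le s\le L. \tag{5}
$$

**Lemma 2.** *Under $\pi_\delta$, let $b$ be a Brownian bridge on $[0,L]$, and let $y$ be independent of $b$ with density proportional to $e^{-(\delta+S)^2/2L}\prod_jp_j(y_j)$. Then $\pi_\delta$ is invariant.*

The proof closes the loop in the Brownian Burke theorem [13]. An analogous law for phase differences of delay-coupled oscillators was obtained by an approximate reduction in [14].

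*Proof.* First consider one layer whose input $\omega$ is a Brownian motion. Thus $dY=g(Y)dt+dB-d\omega$, where $\omega$, $B$ and $Y(0)\sim p$ are independent. The process $Y$ is a stationary reversible diffusion, independent of $\Sigma=\omega+B$. The input and the output $\omega'=\omega+Y-Y(0)$ satisfy

$$
2\,d\omega=d\Sigma+g(Y)ds-dY,\qquad 2\,d\omega'=d\Sigma+g(Y)ds+dY .
$$

The map $(Y,\Sigma)\mapsto(Y(t-\cdot),\Sigma(t)-\Sigma(t-\cdot))$ preserves the law on $[0,t]$. It turns $\omega$ into $\omega'(t)-\omega'(t-\cdot)$. Hence $\omega'|_{[0,t]}$ is a Brownian motion independent of $Y(t)$.

By induction, the same holds for $N$ layers in series: the final output on $[0,t]$ is Brownian and independent of $(Y_j(t))_j$, which has density $\prod_j p_j$.

Now let $Q$ be the law under which $y$ has density $\prod_jp_j$ and $\omega(s)=X_N(s-L)-X_N(-L)$ is an independent Brownian motion on $[0,L]$. Run (3) with the random offset $\delta=\omega(L)-S$. For $t\le L$ this is the series system with input $\omega$. The new history consists of the unused increments of $\omega$, followed by the output. So $Q$ is preserved, and $\delta$ is conserved.

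The conditional law of the shape given $\delta$ is $\pi_\delta$. This proves invariance for almost every $\delta$, and continuity gives it for every $\delta$. ∎

From now on $|\delta|\le\sqrt L$. A *stationary solution* has initial shape distributed as $\pi_\delta$ and $X_N(0)=0$. Its gaps $Y_j$ have exponential tail bounds uniform in $L$ and $\delta$, so

$$
\mathbb E(\operatorname{osc}\mathsf X_t)^4\le CL^2. \tag{6}
$$

The average $\bar X_t=L^{-1}\int_{t-L}^tX_N$ has derivative $(\delta+S)/L$. Its mean speed is therefore

$$
v(\delta)=\frac{\delta+\Lambda'(-\delta/L)}L,\qquad \Lambda(z)=\log\int e^{zS-S^2/2L}\prod_jp_j(y_j)\,dy .
$$

By dominated convergence, $\Lambda'''(z)\to\kappa$ as $z\to0$ and $L\to\infty$. Hence, uniformly in $|\delta|\le\sqrt L$,

$$
v(0)=\frac{\sum_jm_j+o(1)}L,\qquad v(\delta)+v(-\delta)-2v(0)=\big(\kappa+o(1)\big)\frac{\delta^2}{L^3}. \tag{7}
$$

### 3.3. The effective diffusion coefficient

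As in [10], we split the position into a martingale and a remainder of size $\sqrt L$.

**Lemma 3.** *For each $\delta$ there is a nondecreasing functional $\Xi$ on states, with $\Xi(0)=0$ and $\Xi(h+a)=\Xi(h)+a$ for constants $a$, such that*

$$
M_t=\Xi(\mathsf X_t)-\Xi(\mathsf X_0)-v(\delta)t
$$

*is a martingale from every initial state. For a stationary solution, $\mathbb EM_t^2=D_\delta t$ for a constant $D_\delta$. For every square integrable initial state independent of the noise,*

$$
\Big|\,\|X_j(t)-v(\delta)t\|_2-\sqrt{D_\delta t}\,\Big|+\big|\mathbb EX_j(t)-v(\delta)t\big|\le C\big(\big\||\mathsf X_0|\big\|_2+\sqrt L\big). \tag{8}
$$

*Proof.* The functionals $\Xi_T(h)=\mathbb E_h\bar X_T-v(\delta)T$ are nondecreasing and commute with adding constants. They are therefore 1-Lipschitz. Comparison with a stationary solution gives

$$
|\Xi_T(h)|\le|h|+C\sqrt L. \tag{9}
$$

The state space is separable, so a subsequence of the averages $n^{-1}\int_0^n\Xi_T\,dT$ converges pointwise. Since $\mathbb E_h\Xi_T(\mathsf X_t)=\Xi_{T+t}(h)+v(\delta)t$, dominated convergence gives the martingale property for the limit. Subtract its value at $0$ to obtain $\Xi$.

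For a stationary solution, $M$ has stationary orthogonal increments, so $\mathbb EM_t^2$ is linear in $t$. Since $\min h\le\Xi(h)\le\max h$, (6) gives (8) for this solution. Lemma 1 extends it to other initial states. ∎

Thus the limits in Theorem 1 exist. In the units of (3), $v=v(0)$ and $D=D_0$.

## 4. Calculating variances: upper bound

**Proposition 1.** *$D_\delta\le CL^{-3/2}$ uniformly in $|\delta|\le\sqrt L$.*

Subtracting $\delta t/L$ from every $X_j$ removes the offset and replaces $g_j$ by $g_j-\delta/L$. These functions satisfy (A) with uniform bounds, and the estimates below are uniform over them. We may therefore take $\delta=0$. Throughout this section $X$ is stationary.

### 4.1. An additive functional of the gaps

Define

$$
K_j(y)=\frac1{p_j(y)}\int_y^\infty(z-m_j)p_j(z)\,dz,\qquad \Gamma_j(t)=\int_0^t\big(K_j(Y_j(s))-\bar K_j\big)ds,
$$

where $\bar K_j=\int K_jp_j$. Since $(\log p_j)'=g_j$ is bounded away from zero in both tails, $0\le K_j(y)\le C(1+|y|)$.

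**Lemma 4.** *$\mathbb E\operatorname{osc}_{[0,2L]}\Gamma_j\le C\sqrt L$.*

*Proof.* By stationarity it suffices to treat $[0,L/2]$. There the gaps depend only on the noise and on $(y,\omega|_{[0,L/2]})$. Let $\varphi_s$ be the centered Gaussian density of variance $s$. Relative to its law under $Q$, the law of this pair under $\pi_0$ has density

$$
\frac{\varphi_{L/2}\big(S-\omega(L/2)\big)}{\mathbb E_Q\,\varphi_L(S)}\le C .
$$

So we may work under $Q$, where $Y_j$ is stationary and reversible with generator $\partial^2+g_j\partial$.

Let $\Phi'(y)=p_j(y)^{-1}\int_{-\infty}^y(K_j-\bar K_j)p_j$. Then $|\Phi'(y)|\le C(1+|y|)$ and $\Phi''+g_j\Phi'=K_j-\bar K_j$. Following [15], apply Itô's formula to $\Phi(Y_j)$ forward and backward in time, and add the two identities:

$$
2\Gamma_j(t)=-\mathcal M_t-\mathcal M'_{L/2}+\mathcal M'_{L/2-t}.
$$

Here $\mathcal M$ and $\mathcal M'$ are martingales in their respective filtrations, each with variance at most $CL$. Doob's inequality completes the proof. ∎

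### 4.2. Integration by parts along the backward walk

*Proof of Proposition 1.* Fix $T\ge3L$. Put $F_t=\bar X_T-\bar X_t=L^{-1}\int_t^TS$ and $V=\operatorname{Var}F_0$. Then

$$
V=\frac2L\sum_j\int_0^T\operatorname{Cov}\big(Y_j(t),F_t\big)\,dt. \tag{10}
$$

Regard $F_t$ as a function of the shape $(y,b)$ at time $t$ and of the later noise. Since $(K_jp_j)'=-(y-m_j)p_j$, integration by parts in $y_j$ under $\pi_0$ gives

$$
\operatorname{Cov}(Y_j,F_t)=\mathbb E\big[K_j(Y_j)\,\partial_{y_j}F_t\big]-\frac1L\operatorname{Cov}\big(K_j(Y_j)S,F_t\big), \tag{11}
$$

with all gaps evaluated at $t$. By (9) and (6), $\mathbb E[F_t\mid\mathsf X_t]$ has standard deviation at most $C\sqrt L$. The last term of (11) is thus $O(L^{-1/2})$.

For the first term, vary $y_j$ with $X_N(t-L)$ held fixed. By (5), the state moves in the direction

$$
\xi_i(t)=\mathbf 1_{i\ge j},\qquad \xi_N(t-L+s)=s/L,
$$

and $\bar X_t$ has derivative $1/2$. Start a backward walk with rates $-g_i'(Y_i)$ from $(N,u)$, where $u$ is uniform on $[T-L,T]$. Write $\mathbb E^w$ for expectation over this walk. Then

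$$
\partial_{y_j}F_t=\mathbb E^w\zeta_j(t),
$$

where $\zeta_j(t)+\frac12$ is the value of this direction $\xi$ at the first point of the walk with time at most $t$. In particular $|\zeta_j|\le\frac12$. The same walk serves for every $t$.

We bound $\mathbb E\,\mathbb E^w\int_0^TK_j(Y_j)\zeta_j\,dt$ by separating three kinds of times.

*Skipped times.* A jump from $(1,\beta+L)$ to $(N,\beta)$ skips the interval $(\beta,\beta+L)$. On it, $\zeta_j(t)=\frac12-(t-\beta)/L$, which has integral zero. If the interval lies in $[0,T-L]$, then

$$
\Big|\int_\beta^{\beta+L}K_j(Y_j)\zeta_j\,dt\Big|=\Big|\frac1L\int_\beta^{\beta+L}\Gamma_j\,dt-\frac{\Gamma_j(\beta)+\Gamma_j(\beta+L)}2\Big|\le\operatorname{osc}_{[\beta,\beta+L]}\Gamma_j .
$$

Skipped intervals are disjoint, so each $[kL,(k+1)L)$ contains at most one such $\beta$. Whatever the walk does, these terms sum to at most $\sum_{0\le k\le T/L}\operatorname{osc}_{[kL,(k+2)L]}\Gamma_j$. By Lemma 4, the expectation of this sum is at most $CTL^{-1/2}$.

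*Occupied times.* Let $R_i(t)$ be the probability, over the walk, that it visits $(i,t)$. Adding a source term to (4) shows that $R_i(t)$ is the Malliavin derivative of $F_0$ with respect to $B_i$ at time $t$. Gaussian integration by parts for adapted square integrable integrands [16, §1.3] gives

$$
\mathbb E\int_0^TK_j(Y_j)R_i\,dt=\mathbb E\Big[F_0\int_0^TK_j(Y_j)\,dB_i\Big]\le C\sqrt{TV}.
$$

Since $K_j\ge0$, the occupied times contribute at most $C\sqrt{TV}$.

*Remaining times.* These lie in $[0,L]\cup[T-2L,T]$ and contribute at most $CL$.

Inserting these estimates in (10) yields

$$
V\le C\big(1+TL^{-3/2}+L^{-1}\sqrt{TV}\big).
$$

By (6) and (8), $V/T\to D$ as $T\to\infty$. Hence $D\le C(L^{-3/2}+L^{-1}\sqrt D)$, which implies $D\le CL^{-3/2}$. ∎

## 5. Calculating variances: lower bound

### 5.1. Persistent perturbations constrain the speed

We first show that while two solutions keep different shapes, the position depends almost linearly on the offset. The argument is deterministic. It is related in spirit to the counting of sign changes in delay equations [17].

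**Lemma 5.** *Let $X,X'$ solve (3) with offset $0$, and let $X^\delta$ solve it with offset $\delta$ from the zero state, all with the same noise. Put $\rho=|\mathsf X_0|+|\mathsf X_0'|$. If $T>L$, $\ell>0$ and $\operatorname{osc}_{[T-L,T]}(X'_N-X_N)>4\ell$, then*

$$
\big|X_N^{\ell}(T)+X_N^{-\ell}(T)-2X_N^0(T)\big|\le6\rho+12\ell .
$$

*Proof.* Let $\psi=X'-X$, so that $|\psi|\le\rho$. Choose $t^\pm\in(T-L,T]$ such that $\psi^\pm=\psi_N(t^\pm)$ satisfy $\psi^+-\psi^->4\ell$.

*Two paths.* We construct intervals $I_n^+=[\alpha_n,\beta_n]$ for $n=0,-1,\dots$. The interval $I_n^+$ lies in layer $j\equiv n\pmod N$, and $\psi_j\ge\psi^+$ on it. Begin with $\beta_0=t^+$.

- If $\beta_n\le0$, put $\alpha_n=\beta_n$ and stop.
- Otherwise let $\alpha_n$ be the last time in $(0,\beta_n]$ at which $\psi_{j-1}\ge\psi^+$. If there is none, put $\alpha_n=0$ and stop.
- If $\alpha_n>0$, continue with $\beta_{n-1}=\alpha_n-L\mathbf 1_{j=1}$.

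On $(\alpha_n,\beta_n]$ we have $\psi_{j-1}<\psi^+$. If $\psi_j$ were below $\psi^+$ anywhere in $I_n^+$, (4) would keep it below $\psi^+$ up to $\beta_n$, a contradiction. So the intervals have the required property. The construction ends, because every $N$ steps go back at least $L$ in time.

Call the resulting path $\mathcal P^+$. Construct $\mathcal P^-$ from $t^-$ in the same way, with $\psi\le\psi^-$ along it. The two paths are disjoint.

*Counting circuits.* Let $k_j^\pm(t)$ be the number of intervals of $\mathcal P^\pm$ in layer $j$ whose right endpoint is at least $t$. Suppose that $0<t\le T$ and $(j,t)\notin\mathcal P^\pm$. Then every interval counted has $\alpha_n>t$, and can be paired with the interval of index $n-1$. In the preceding layer this accounts for every counted interval except the first one, of index $0$. Hence

$$
k^\pm_{j-1}(t)=k_j^\pm(t)\quad\text{if }j\ge2,\qquad k_N^\pm(t-L)=k_1^\pm(t)+1\quad\text{if }j=1. \tag{12}
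$$

Next, whenever $I^\pm_{n-N}$ exists with $n\le0$, the interval $I_n^\mp$ also exists and lies strictly to its right. For $n=0$ this follows from $t^\pm-L<t^\mp$ and disjointness. For the inductive step, the order of two left endpoints gives the order of the next two right endpoints, and disjointness then orders those intervals. Consequently $|k^+-k^-|\le1$ everywhere.

The numbers of intervals of $\mathcal P^-$ in different layers differ by at most one, and only its last interval can have $\beta_n\le0$. So there is an integer $k_*$ such that $|k^\pm-k_*|\le3$ on the initial state.

*Maximum principle.* For $\delta=\pm\ell$, define

$$
A=X^\delta-X+\delta(k^--k_*),\qquad A'=X^\delta-X'+\delta(k^+-k_*).
$$

Let $s$ and $s'$ be their suprema up to time $T$. Both functions are at most $\rho+3\ell$ on the initial state.

By (12), $A$ satisfies (4) without an offset at points off $\mathcal P^-$. Run the associated backward walk until it meets $\mathcal P^-$ or the initial state. Any discontinuity of $A$ at that point has size at most $\ell$. On $\mathcal P^-$,

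$$
A=A'+\psi+\delta(k^--k^+)\le s'+\psi^-+\ell .
$$

Arguing in the same way for $A'$ and $\mathcal P^+$, we obtain

$$
s\le\max\{\rho+4\ell,\ s'+\psi^-+2\ell\},\qquad s'\le\max\{\rho+4\ell,\ s-\psi^++2\ell\}.
$$

Substitute the second inequality into the first. Since $\psi^+-\psi^->4\ell$, it follows that $s\le2\rho+6\ell$.

Adding the bounds for $\delta=\ell$ and $\delta=-\ell$ cancels the counting term, so

$$
X^\ell+X^{-\ell}-2X\le4\rho+12\ell .
$$

For the opposite inequality, exchange $k^+$ and $k^-$ in the definitions and apply the argument to $-A$ and $-A'$. Finally, $|X-X^0|\le\rho$ by Lemma 1. ∎

### 5.2. Bounding the forgetting time

**Proposition 2.** *If $\kappa\neq0$ and $0<\eta<1$, then $T_\eta\le C_\eta L^{5/2}$ for all sufficiently large $L$.*

*Proof.* Let $X,X'$ be the stationary solutions defining $T_\eta$. Take $\ell=\eta\sqrt L/8$ and $T=\lambda L^{5/2}$ with $\lambda\ge1$. Put

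$$
Z=X_N^\ell(T)+X_N^{-\ell}(T)-2X_N^0(T),\qquad z=\big(v(\ell)+v(-\ell)-2v(0)\big)T.
$$

By (7), $|z|\ge c\eta^2\lambda\sqrt L$. By (8) and Proposition 1, $\|Z-z\|_2\le C\sqrt{\lambda L}$. Also $\mathbb E\rho\le C\sqrt L$. Lemma 5 and Markov's inequality give

$$
\mathbb P\Big(\operatorname{osc}_{[T-L,T]}(X_N'-X_N)>\tfrac12\eta\sqrt L\Big)\le\frac{\mathbb E\big(|Z-z|+6\rho+12\ell\big)}{|z|}\le\frac C{\eta^2\sqrt\lambda}.
$$

Choose $\lambda$ so that this is at most $\eta/2$. The other layers add at most $2\sum_j(|Y_j(T)|+|Y_j'(T)|)$ to the oscillation. For large $L$, this exceeds $\frac12\eta\sqrt L$ with probability at most $\eta/2$. ∎

### 5.3. Forgetting forces diffusion

We use Harris's inequality [18]: bounded nondecreasing functions of independent real random variables are positively correlated.

Fix an initial state. The Euler scheme for (3) with step $L/n\le1/\max_j\|g_j'\|_\infty$ is nondecreasing in each Brownian increment, and it converges uniformly on bounded intervals. Therefore $\mathbb E\prod_i\Psi_i\ge\prod_i\mathbb E\Psi_i$ for bounded, continuous, nonnegative, nondecreasing functionals $\Psi_i$ of the solution. By monotone approximation, the same holds for indicators of events on which the solution stays at or above a level on a compact set. It holds equally for events on which it stays at or below a level.

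**Proposition 3.** *There is $\eta_0>0$, independent of $L$, such that $D\,(T+L)\ge cL$ whenever $T>T_{\eta_0}$.*

*Proof.* Let $X,X'$ be the stationary solutions defining $T_\eta$. Put $\chi_t=X_N(t)-\Xi(\mathsf X_t)$, and define $\chi_t'$ in the same way from $X'$. These are stationary processes, and

$$
X_N(t)=\Xi(\mathsf X_0)+vt+M_t+\chi_t,\qquad |\chi_t-\chi_t'|\le\operatorname{osc}(\mathsf X_t-\mathsf X_t'). \tag{13}
$$

*Spread of $\chi$.* By Lemma 2, $X_N(L/2)-X_N(0)$ has variance at least $L/4$. By Proposition 1, $\mathbb EM_{L/2}^2\to0$ as $L\to\infty$. Thus (13) gives $\operatorname{Var}\chi_t\ge L/25$, while (6) gives $\mathbb E\chi_t^4\le CL^2$.

Hölder's inequality now shows that $\mathbb E|\chi_t-\mathbb E\chi_0|\ge c\sqrt L$. The positive and negative parts of $\chi_t-\mathbb E\chi_0$ have equal means. Applying the Paley–Zygmund inequality to each, we find $a,q\in(0,1)$, independent of $L$, with

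$$
\mathbb P\big(\pm(\chi_t-\mathbb E\chi_0)\ge6a\sqrt L\big)\ge2q. \tag{14}
$$

*A good initial state.* Set $\eta_0=\min\{a,q/8\}$. We may assume $D(T+L)\le a^2qL/8$, since otherwise we are done. Divide $[T,T+L]$ into $n$ equal closed intervals $J_i$ with left endpoints $t_i$. Let $\mathcal G$ be the event that all of the following hold:

1. $\operatorname{osc}(\mathsf X_T-\mathsf X_T')\le a\sqrt L$.
2. $\operatorname{osc}_{J_i}X_N\le a\sqrt L$ for every $i$, and $\sum_j|Y_j(T+L)|\le a\sqrt L$.
3. $\sup_{t\le T+L}|M_t|\le a\sqrt L$.

Each condition fails with probability at most $q/8$. For the first, use $T>T_{\eta_0}$ and Lemma 1. For the second, use Lemma 2 and continuity of the Brownian bridge, with $n$ large but independent of $L$ and $T$. For the third, use Doob's inequality.

By Markov's inequality, there is an initial state $h$ such that

$$
\mathbb P(\mathcal G^c\mid\mathsf X_0=h)\le q,\qquad \mathbb E_hM_{T+L}^2\le2D(T+L). \tag{15}
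$$

*Moving the whole state.* Put $\mu=\Xi(h)+vT+\mathbb E\chi_0$. Let $\mathcal E_i^\pm$ be the event that $\pm(X_N-\mu)\ge a\sqrt L$ throughout $J_i$. For the last interval, also require $\pm(X_j(T+L)-\mu)\ge a\sqrt L$ for every $j$.

By (7), $|v|L\le a\sqrt L$ for large $L$. Given $\mathsf X_0=h$, Lemma 1 and (13) therefore show that

$$
\mathcal G\cap\big\{\pm(\chi'_{t_i}-\mathbb E\chi_0)\ge6a\sqrt L\big\}\subset\mathcal E_i^\pm .
$$

The process $\chi'$ is independent of $\mathsf X_0$. Hence (14) and (15) give $\mathbb P_h(\mathcal E_i^\pm)\ge q$. Harris's inequality then gives, for each sign,

$$
\mathbb P_h\Big(\bigcap_i\mathcal E_i^\pm\Big)\ge q^n .
$$

On these two events, monotonicity of $\Xi$ implies $\pm(\Xi(\mathsf X_{T+L})-\mu)\ge a\sqrt L$. On at least one of them, therefore, $|M_{T+L}|\ge a\sqrt L$. By (15), $2D(T+L)\ge q^na^2L$. ∎

*Proof of Theorems 1 and 2.* Lemma 3 gives the limits, and Proposition 1 gives the upper bound on $D$. If $\kappa\neq0$, Proposition 2 allows $T=CL^{5/2}$ in Proposition 3, so $D\ge cL^{-3/2}$.

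The upper bound on $T_\eta$ is Proposition 2. For $\eta\le\eta_0$, Propositions 1 and 3 give $T_\eta\ge T_{\eta_0}\ge cL/D-L\ge cL^{5/2}$. ∎

### 5.4. Even interlaminar weights

*Proof of the Corollary.* We return to the units of (1). The function (2) satisfies (A). Its density $p$ is an even function multiplied by $e^{g(0)y/\sigma^2}$, and $g(0)\ne0$. Hence its mean $m$ is nonzero, and (7) gives $|v|\asymp L^{-1}$.

To show that $\kappa\ne0$, we use a classical single-crossing argument for skewness [19]. By reflection, assume $m>0$. For $z\ge0$ let $\phi(z)=\log p(m+z)-\log p(m-z)$. Then $\phi(0)=0$ and

$$
\sigma^2w(0)\,\phi''(z)=w_c(m-z)-w_c(m+z)\ge0 .
$$

If $\phi$ vanished identically, then $w_c(2mk)=w_c(0)>0$ for every integer $k\ge0$. This is impossible, because $w_c$ is integrable and nonincreasing on $[0,\infty)$.

Since $\int_0^\infty z\,[p(m+z)-p(m-z)]\,dz=0$, the function $\phi$ takes both signs. By convexity it is negative on some interval $(0,z_0)$ and positive beyond $z_0$. Therefore

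$$
\frac\kappa N=\int_0^\infty z(z^2-z_0^2)\big[p(m+z)-p(m-z)\big]\,dz>0,
$$

and Theorem 1 applies. ∎

## 6. Discussion

Within the effective equations, the question raised in [1] has a sharp answer for fronts. Under the hypotheses of the Corollary, a long delay reduces the diffusion coefficient as $L^{-3/2}$. The variance accumulated per unit distance, $D/|v|$, falls as $L^{-1/2}$, where linear theory predicts $L^{-1}$. No fixed even, unimodal, excitatory weight function improves these exponents, and neither does any fixed number of layers in the ring.

This does not contradict [1], which treats stationary bumps to leading order in the noise. Our constants depend on $\sigma$, and we take long delays at fixed $\sigma$. We have not proved that the reduction to (1) commutes with the long-time limit of the full neural field.

Several problems remain. When $\kappa=0$, which includes standing fronts, we have only the upper bound, and we expect the exponent $2$ up to logarithmic factors. When $\kappa\ne0$, the exactly solved cases [9,20] suggest that $L^{3/2}D\to\sqrt\pi\,|\kappa|/(4\sigma)$, but our argument does not identify the constant. Finally, Lemmas 2 and 5 both use the fact that each layer has a single input. Networks with several loops of different lengths might allow a larger gain.
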